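# A Short Proof of the Conic Reformulation of Quadratic Two-Stage Stochastic Optimization with Coherent Measures of Risk

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Liao and Rodrigues reduced a linear-quadratic two-stage problem with a worst-case expectation objective to a conic program of polynomial size. Their setting has moment constraints, a bounded conic support, affine data, solvable recourse problems, and a "strong dual affine feasibility" condition, which must hold at each realization. This note proves their theorem from the Karush–Kuhn–Tucker conditions and one separation of a point from a convex set. The proof uses no semi-infinite duality, minimax theorem or Slater point, and it removes their positive definiteness assumption. Polynomial-time solvability, in the usual sense for conic programs, follows when the cone defining the support is tractable.

**Keywords** Conic optimization · quadratic recourse · risk measures · separation

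**Mathematics Subject Classification (2010)** 90C15 · 90C22 · 90C25

## 1 Introduction

In a two-stage stochastic program, a decision $x$ is taken before a random vector $\tilde z$ is observed, and a recourse cost $\psi(x,\tilde z)$ is paid afterwards. If the law of $\tilde z$ is only known to lie in a set $\mathcal P$, one may measure this cost by its largest expectation over $\mathcal P$, which is a coherent risk measure. Sun, Liao and Rodrigues [11] studied the model

$$
\text{(P)}\qquad \min_{x\in X}\ \tfrac12x'Cx+c'x+\rho(x),\qquad \rho(x):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\psi(x,\tilde z)].
$$

Here $X\subset\mathbb R^n$ is a polyhedron given by linear constraints and $C\succeq0$. The recourse cost has the form used by Rockafellar and Wets [10]:

$$
\psi(x,z)=\sup_{w\in\mathbb R^W}\Big\{w'[h(z)-T(z)x]-\tfrac12w'H(z)w\ :\ D(z)w\le p(z)\Big\}.\tag{1}
$$

The set $\mathcal P$ is of the type introduced by Wiesemann, Kuhn and Sim [12]. A related model with linear recourse is treated in [8].

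The main result of [11], its Theorem 2, says that (P) can be solved in polynomial time as a conic program. It requires the assumptions of Section 2 and positive definiteness of one coefficient of $H$. Its proof applies four theorems in succession: semi-infinite duality, quadratic programming duality, Sion's minimax theorem, and conic duality. The definiteness assumption supplies a Slater point for the last of these. I know of no other proof in the literature.

The proof given here starts from the conic program and reads it as a search for the smallest constant in a convex set of affine functions. If a constant belongs to the set, integration shows that it is at least $\rho(x)$. If it does not, a separating hyperplane yields a point mass in $\mathcal P$ whose cost is at least that constant. These two observations replace semi-infinite duality, the minimax theorem and conic duality together.

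The conic program, including its matrix variable, is due to [11], up to corrections of sign. Lemma 3 below is Dorn's duality [4] written with that variable. Proving moment bounds by majorants and separation is classical; see Isii [6]. It is also known that point masses are worst for concave costs under a mean constraint [7, Section 6.1], and that boundedness can replace a Slater condition [13, Section 2]. Related duality results in robust optimization appear in [1,2]. The contribution of this note is to arrange the problem so that one separation suffices.

Two points left implicit in [11] are made explicit in Section 2: the quantifier in the dual affine assumption, and the meaning of polynomial time. Example 1 shows that the weaker reading of that assumption makes the reformulation false and the problem NP-hard.

## 2 The risk measure and the structural assumptions

### 2.1 Notation

All spaces are finite-dimensional and Euclidean. A prime denotes a transpose, and a star denotes an adjoint or a dual cone. Symmetric matrices carry the trace inner product. In displayed optimization problems, "min" denotes an infimum. Numbered items of [11] refer to the authors' manuscript.

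### 2.2 Assumptions on the set $\mathcal P$

Let $\mathcal A,\mathcal B,\mathcal E,\mathcal F$ be linear maps and $\mathcal K$ a closed convex cone. The support set

$$
\Omega=\{(z,u)\in\mathbb R^Z\times\mathbb R^U:\ \mathcal Ez+\mathcal Fu-d\in\mathcal K\}
$$

is assumed **nonempty and bounded**. Let $\mathcal Q$ be the set of Borel probability measures $\mathbb Q$ on $\Omega$ with

$$
\mathbb E_{\mathbb Q}[\mathcal A\tilde z+\mathcal B\tilde u]=b,
$$

and let $\mathcal P$ be the set of their $z$-marginals. We call $z$ a *realization* if $(z,u)\in\Omega$ for some $u$. In [11], $\mathcal K$ is also regular and $\Omega$ has interior points. The reformulation needs neither condition.

### 2.3 Assumptions on the recourse data

The following two assumptions are those of [11].

**(A1) Affine decision rule.** We have $H(z)=H_0+\sum_{i=1}^Z z_iH_i$ with symmetric $H_i$, and $T,h,D,p$ are affine in the same way. Moreover, $H(z)\succeq0$ at every realization.

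**(A2) Existence of recourse.** The supremum in (1) is attained for every $x\in X$ and every realization $z$.

### 2.4 Standard facts from convex optimization

**Lemma 1** (KKT conditions [9, Section 28]) *If $w$ maximizes a differentiable concave function $f$ over $\{w:Dw\le p\}$, then $\nabla f(w)=D'y$ and $y'(p-Dw)=0$ for some $y\ge0$.*

**Lemma 2** (Separation [9, Theorems 11.3 and 14.1]) *If a point $a$ lies outside a nonempty convex set $M$, closed or not, then there is $g\ne0$ with $\langle g,m\rangle\ge\langle g,a\rangle$ for all $m\in M$. Also, $\mathcal K^{**}=\mathcal K$ for every closed convex cone $\mathcal K$.*

In [11] the running time is inferred from the size of the conic program. The same is done here, with the usual meaning of polynomial time [3, Section 5.3]. Call $\mathcal K$ *tractable* if $\mathcal K^*$ is the zero sublevel set of a convex function of polynomial growth whose values and subgradients are computable in polynomial time. Products of orthants, second-order cones and semidefinite cones are tractable.

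Consider a linear conic program over such cones, restricted to a ball of given radius $R$. The ellipsoid method finds an $\varepsilon$-feasible, $\varepsilon$-optimal point, or detects infeasibility, in a number of arithmetic operations polynomial in the size of the data, $\log R$ and $\log(1/\varepsilon)$. No stronger notion of polynomial time is claimed. Some condition on $\mathcal K$ is unavoidable, since optimizing a linear function over $\Omega$ can be hard for a general cone.

### 2.5 The assumption on the dual affine space

**(A3) Strong dual affine feasibility.** For every $x\in X$ and every realization $z$, the system

$$
H(z)v+D(z)'y=h(z)-T(z)x\tag{2}
$$

has the same solutions $(v,y)$ as the system

$$
H_iv+D_i'y=h_i-T_ix,\qquad i=0,1,\dots,Z.\tag{3}
$$

These are systems (8) and (9) of [11], with $y$ replaced by $-y$ so that $y\ge0$ is the multiplier of $D(z)w\le p(z)$. The change of sign does not affect their equivalence. Lemma 4 of [11] replaces (2) by (3) in the recourse problem at each fixed $z$, and this is the form of the equivalence stated in (A3).

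## 3 Reformulation of problem (P) as a conic program

Let $S(x)$ be the convex set of triples $(v,y,\Lambda)$ such that

$$
(v,y)\text{ solves (3)},\qquad y\ge0,\qquad \begin{bmatrix}2&v'\\ v&\Lambda\end{bmatrix}\succeq0 .
$$

By the Schur complement, the last condition means $\Lambda\succeq\frac12vv'$. The conic program, in the variables $(x,v,y,\Lambda,\lambda,\beta,s,t)$, is

$$
\text{(CP)}\qquad
\begin{aligned}
\min\quad&\tfrac12x'Cx+c'x+t\\
\text{s.t.}\quad&x\in X,\quad (v,y,\Lambda)\in S(x),\quad \lambda\in\mathcal K^*,\quad s\ge0,\\
&\big(\langle H_i,\Lambda\rangle+p_i'y\big)_{i=1}^Z+\mathcal E^*\lambda=\mathcal A^*\beta,\\
&\mathcal F^*\lambda=\mathcal B^*\beta,\\
&\langle H_0,\Lambda\rangle+p_0'y-\langle d,\lambda\rangle+\langle b,\beta\rangle+s=t.
\end{aligned}
$$

It corresponds to (13) and (15) of [11], with $t=\langle b,\beta\rangle+\eta$.

**Lemma 3** *Under (A1)–(A3), for every $x\in X$ and every realization $z$,*

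$$
\psi(x,z)=\min_{(v,y,\Lambda)\in S(x)}\ \langle H(z),\Lambda\rangle+p(z)'y,
$$

*and the minimum is attained.*

**Proof.** Drop the argument $z$ from the data, and let $w$ be a maximizer in (1). Every triple in $S(x)$ satisfies (2), so $\psi(x,z)=w'(Hv+D'y)-\frac12w'Hw$. Therefore

$$
\langle H,\Lambda\rangle+p'y-\psi(x,z)=\langle H,\Lambda-\tfrac12vv'\rangle+\tfrac12(v-w)'H(v-w)+y'(p-Dw),
$$

and all three terms on the right are nonnegative.

Lemma 1 gives $y\ge0$ with $Hw+D'y=h-Tx$ and $y'(p-Dw)=0$. By (A3), the triple $(w,y,\frac12ww')$ lies in $S(x)$, and for it all three terms vanish. □

Thus $\psi(x,\cdot)$ is a minimum of affine functions on the set of realizations. It is concave, upper semicontinuous and bounded above there, so the expectations in (P) are well defined.

**Theorem 1** *Let $\Omega$ be nonempty and bounded, and assume (A1)–(A3). For each fixed $x\in X$, the infimum of $t$ over the constraints of (CP) equals $\rho(x)$.*

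**Proof.** Let $M$ be the set of affine functions on $\mathbb R^Z\times\mathbb R^U$ of the form

$$
\ell(z,u)=\langle H(z),\Lambda\rangle+p(z)'y+\langle\lambda,\mathcal Ez+\mathcal Fu-d\rangle+\langle\beta,b-\mathcal Az-\mathcal Bu\rangle+s,
$$

with $(v,y,\Lambda)\in S(x)$, $\lambda\in\mathcal K^*$, $s\ge0$ and $\beta$ arbitrary. It is a linear image of a nonempty convex set, so it is nonempty and convex. The last three equations of (CP) say that $\ell$ is identically $t$. Hence $t$ is feasible exactly when the constant function $t$ belongs to $M$.

*Suppose that $t\in M$.* By Lemma 3,

$$
t\ge\psi(x,z)+\langle\beta,b-\mathcal Az-\mathcal Bu\rangle\qquad\text{for all }(z,u)\in\Omega .
$$

The last term has mean zero under every $\mathbb Q\in\mathcal Q$. Hence $t\ge\rho(x)$.

*Suppose that $t\notin M$.* Identify each affine function with its constant term and its gradient. Lemma 2 gives $(\tau,\bar z,\bar u)\ne0$ such that

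$$
\begin{aligned}
\tau t\ \le\ &\Big\langle\tau H_0+\sum_{i=1}^Z\bar z_iH_i,\ \Lambda\Big\rangle+\Big(\tau p_0+\sum_{i=1}^Z\bar z_ip_i\Big)'y\\
&+\langle\lambda,\mathcal E\bar z+\mathcal F\bar u-\tau d\rangle+\langle\beta,\tau b-\mathcal A\bar z-\mathcal B\bar u\rangle+\tau s
\end{aligned}\tag{4}
$$

for all admissible $v,y,\Lambda,\lambda,\beta,s$. The variables $s$, $\lambda$ and $\beta$ range independently over cones, and the right side is bounded below. Therefore

$$
\tau\ge0,\qquad \mathcal E\bar z+\mathcal F\bar u-\tau d\in\mathcal K^{**}=\mathcal K,\qquad \mathcal A\bar z+\mathcal B\bar u=\tau b .
$$

If $\tau=0$, then $\Omega$ contains a half-line in the nonzero direction $(\bar z,\bar u)$, contrary to boundedness. So we may scale to $\tau=1$. The last two relations then say that the point mass at $(\bar z,\bar u)$ belongs to $\mathcal Q$. Set $\lambda$, $\beta$ and $s$ to zero in (4) and minimize over $S(x)$. By Lemma 3,

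$$
t\le\psi(x,\bar z)\le\rho(x).
$$

Thus every $t>\rho(x)$ is feasible, and no $t<\rho(x)$ is. □

**Theorem 2** *Let $\Omega$ be nonempty and bounded, and assume (A1)–(A3). Then (P) is equivalent to (CP): minimizing (CP) over all variables other than $x$ gives exactly (P). In particular, the optimal values agree, and the $x$-part of a feasible $\varepsilon$-optimal point of (CP) is $\varepsilon$-optimal for (P).*

*The program (CP) can be written down in polynomial time as a linear conic program over an orthant, two semidefinite cones and $\mathcal K^*$. Hence, for tractable $\mathcal K$, problem (P) can be solved in polynomial time as a conic program, in the sense of Section 2.4.*

**Proof.** The equivalence is Theorem 1. To make the objective linear, replace $\frac12x'Cx$ by a variable $r$ subject to

$$
\begin{bmatrix}2r&x'C\\ Cx&C\end{bmatrix}\succeq0 .
$$

This constraint means $r\ge\frac12x'Cx$, because the associated quadratic form at $(\alpha,q)$ is $(2r-x'Cx)\alpha^2+(q+\alpha x)'C(q+\alpha x)$.

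Apart from $x\in X$, $y\ge0$, $s\ge0$ and $\lambda\in\mathcal K^*$, the program now has $(Z+1)W+Z+U+1$ linear equations and two semidefinite blocks, of orders $W+1$ and $n+1$. All its coefficients are read directly from the data. □

Theorem 2 contains Theorem 2 of [11], without the assumption that some $H_i$ is positive definite. The rest of this section concerns the scope of the statement and is not part of its proof.

Section 2.6 of [11] suggests that a common solution of (2) at several realizations is enough for (A3). The first example shows that even a common solution at all realizations cannot take the place of (A3).

**Example 1** Let $N$ be the signed edge-vertex incidence matrix of a graph with $k$ vertices and $m\ge1$ edges. Take $X=\{0\}$, $h=0$, $T=0$ and $z=(\zeta,\sigma)\in\Omega=[-1,1]^k\times[0,1]$, with no moment constraint. Put

$$
a(z)=\begin{bmatrix}1\\ N\zeta\end{bmatrix},\quad D=\begin{bmatrix}I\\-I\end{bmatrix},\quad p(z)=Da(z),\quad H(z)=\begin{bmatrix}4m&-(N\zeta)'\\-N\zeta&I\end{bmatrix}+\sigma I .
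$$

Since $\|N\zeta\|^2\le4m$, assumption (A1) holds. The only feasible $w$ is $a(z)$, so (A2) holds. The coefficient of $\sigma$ in $H$ is positive definite, and $(v,y)=0$ solves (2) at every $z$. However,

$$
\psi(0,z)=\tfrac12\|N\zeta\|^2-2m-\tfrac\sigma2\|a(z)\|^2 .
$$

The value of (P) is therefore $2\kappa-2m$, where $\kappa$ is the size of a maximum cut. Computing it is NP-hard [5].

Moreover, (3) forces $v=0$ and $D'y=0$, so $p(z)'y=0$. Every function in $M$ is then nonnegative on $\Omega$, and $0\in M$. So (CP) has value $0$, whereas (P) has value $-2$ for a triangle.

The second example shows that the infimum in Theorem 1 need not be attained, even under all the hypotheses of [11].

**Example 2** Let $\Omega$ be the disk $z_1^2+(z_2-2)^2\le1$ and require $\mathbb E[\tilde z_1]=1$. Take $W=1$ and $H(z)=h(z)=z_2$, with $T$, $D$ and $p$ zero. Both (2) and (3) say $v=1$. Here $\psi=z_2/2$ and $\rho=1$. Feasibility of $t=1$ would give $z_2/2+\beta(1-z_1)\le1$ on $\Omega$ for some $\beta$. This fails at $(\cos\theta,2+\sin\theta)$ for small $\theta>0$.

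**Remark** The set $\mathcal Q$ allows atoms, as it does in [11], although the introduction of [11] describes $\tilde z$ as continuously distributed. Requiring a density in $z$ does not change $\rho$, provided some $\tilde\xi=(\tilde z,\tilde u)$ with law in $\mathcal Q$ has one.

Indeed, put $\tilde\eta=\frac12(\tilde\xi+\mathbb E\tilde\xi)$. The mean of $\tilde z$ is interior to the set of realizations. Hence the $z$-part of $\tilde\eta$ stays in a compact subset of that interior, where the concave function $\psi(x,\cdot)$ is bounded. For any $(\bar z,\bar u)$ produced in the proof of Theorem 1 and $0<\varepsilon<1$, the law of $(1-\varepsilon)(\bar z,\bar u)+\varepsilon\tilde\eta$ lies in $\mathcal Q$ and has a density in $z$. By concavity, its expected cost is at least $\psi(x,\bar z)-O(\varepsilon)$.

## 4 Concluding remarks

Under (A1)–(A3) and with a bounded support, the reformulation of [11] follows from the optimality conditions of the recourse problem and a single separating hyperplane. The proof also shows that point masses suffice to compute $\rho(x)$. The tractability of the model thus comes from (A3), which makes the recourse cost concave in the uncertainty.

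Assumption (A3) is used only once, to place one optimal pair $(w,y)$ in system (3). Theorems 1 and 2 therefore remain true if, for each $x\in X$ and each realization, some maximizer and one of its KKT multipliers solve (3). By Example 1, an extension to all recourse problems satisfying only (A1) and (A2) would have to handle NP-hard instances.
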